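\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cbcut}{\textsc{CBcut}}
\newcommand{\wcbcut}{\textsc{WghtCBcut}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\cut}{\mathbf{cut}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wmax}{w_{\max}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Approximations and Hardness Below the Projection Ratio for Cardinality-Based Minimum $s$-$t$ Cuts in Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cardinality-based minimum $s$-$t$ cut problem charges a penalty $w_i$ for every hyperedge that has $i$ nodes on its smaller side. For positive non-submodular penalties the problem is NP-hard, and projecting the penalties to the submodular region approximates it within an explicit factor $\rho$. We ask how far below $\rho$ an efficient algorithm can go on $n$-node, $r$-uniform hypergraphs, when $r$ and such penalties are fixed. We give a randomized algorithm with ratio $\rho-\Omega(1/\sqrt{\log n\log\log n})$. It applies to all such penalties when $r\in\{4,5\}$, and to all of them outside finitely many hyperplanes when $r$ is larger. We then show, with no exceptional penalties, that a ratio of $\rho-(\log n)^{-c}$ is impossible for an absolute constant $c>0$, unless NP has randomized quasi-polynomial-time algorithms. Under this assumption the best margin below $\rho$ is therefore $(\log n)^{-\Theta(1)}$ wherever our algorithm applies. Our reduction also proves that $\rho-\epsilon$ is NP-hard for every fixed $\epsilon>0$. It starts from the PCP theorem and parallel repetition, and does not use unique games.
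\end{abstract}

\section{Introduction}
The minimum $s$-$t$ cut problem asks for the cheapest way to separate two given nodes, and it is a basic step in many clustering and partitioning methods. When the data consists of relationships among more than two objects, the problem is naturally posed on a hypergraph. The classical objective counts the hyperedges that meet both sides~\citep{lawler}. More recent models let the cost of a hyperedge depend on how it is divided~\citep{li,veldt}.

In the \emph{cardinality-based} model of \citet{veldt}, a hyperedge with $i$ nodes on its smaller side costs $w_i$. Submodular penalties lead to an ordinary graph cut problem. \citet{adriaens} proved that all other penalties with $w_1>0$ make the problem NP-hard; see also \citet{bengali}. They also showed that the best submodular substitute for the penalties is their concave majorant $h$. Solving the problem for $h$ gives the approximation ratio $\rho=\max_i h_i/w_i$, which we call the \emph{projection ratio}.

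The explicit NP-hardness factors that Adriaens et al.\ give for fixed penalties are below $18/17$. Under the Unique Games Conjecture (UGC), they used a theorem of \citet{ene} to rule out every constant ratio below $\rho$ for $4$-uniform hypergraphs and for some penalties on larger hyperedges. They conjectured the same for all penalties, and asked for stronger bounds assuming only $\mathrm{P}\ne\mathrm{NP}$. A proof of the UGC has since been announced~\citep{ugt}, which makes their conditional bounds NP-hardness results. That theorem is stated for fixed error parameters, so this route only addresses constant improvements on $\rho$. It does not tell us whether the projection can be beaten, or by how much. For vertex cover, for instance, the threshold $2$ can be beaten by $\Omega(1/\sqrt{\log n})$~\citep{karakostas}.

\paragraph{The present work: bounding the margin below the projection ratio}
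We bound the possible improvement on $\rho$ from both sides, for a fixed hyperedge size $r$ and fixed positive non-submodular penalties. We first give a randomized polynomial-time algorithm with ratio $\rho-\Omega(1/\sqrt{\log n\log\log n})$ on $n$-node hypergraphs (Theorem~\ref{thm:alg}). It perturbs a fractional cut by a small Gaussian process and then sweeps over thresholds. The analysis needs a nondegeneracy condition on the penalties. This condition always holds for $r\in\{4,5\}$, and for larger $r$ it can fail only on finitely many hyperplanes.

We then prove that the improvement cannot reach $(\log n)^{-c}$, for an absolute constant $c>0$, unless NP has randomized quasi-polynomial-time algorithms (Theorem~\ref{thm:hard}). This holds for all positive non-submodular penalties, even on unweighted hypergraphs. With constant parameters, the same reduction shows that $\rho-\epsilon$ is NP-hard, without passing through unique games. The exponents in our two bounds do not match, and we make no attempt to optimize $c$.

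The reduction builds on three earlier constructions. From the vertex cover reduction of \citet{vc} we take the idea of placing an independent two-prover constraint on every pair of positions, resampling the view of one position, and decoding from short lists. Gaussian threshold queries, the gradient of a smoothed cut, and a test that changes a single table entry appear in the constant-factor hardness proof for Min-UnCut~\citep{uncut}. Recursive replacement of $s$-$t$ edges was used for sparsest cut by \citet{gtw}. We add two ingredients. A tree of perturbations takes the place of a table with one random entry per labeling, which keeps the instance singly exponential in the accuracy and leads to the polylogarithmic rate. A penalty at the bottom of the recursion makes the gap converge to exactly $\rho$. We prove everything that we use from these constructions.

\section{Technical Preliminaries}
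We first fix notation for the cut problem and then state the outside results that we need.

\subsection{Cardinality-based cuts and the projection ratio}
Fix $r\ge4$ and a vector $\vw=(w_1,\dots,w_{\lfloor r/2\rfloor})$ of \emph{positive} rational penalties. Let $\wmin$ and $\wmax$ be its smallest and largest entries. Extend it by $w_0=0$ and $w_{r-i}=w_i$. Given an $r$-uniform hypergraph $(\mathcal V,\mathcal E)$ with $n$ nodes, terminals $s,t$, and weights $c_e\ge0$, the problem $\wcbcut(r,\vw)$ is
\[
\text{minimize}\quad \cut_\vw(S)=\sum_{e\in\mathcal E}c_e\,w_{|e\cap S|}\quad\text{subject to } s\in S,\ t\notin S .
\]
The problem $\cbcut(r,\vw)$ is the case of unit weights and distinct hyperedges.

\paragraph{The concave majorant}
Let $h_0,\dots,h_r$ be the smallest concave sequence with $h_i\ge w_i$ for all $i$, and put
\[
\rho=\max_{0<i<r}\frac{h_i}{w_i},\qquad \kappa_i=2h_i-h_{i-1}-h_{i+1}\ge 0\quad(0<i<r).
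\]
The first half of $h$ is the projection of \citet{adriaens}. The vector $\vw$ is submodular exactly when $w_0,\dots,w_r$ is concave, that is, when $\rho=1$.

The \emph{corners} are $0$, $r$, and the indices with $\kappa_i>0$. At a corner we have $h_i=w_i$. A \emph{piece} is an interval $[a,b]$ between consecutive corners, and $h$ is linear on it. An index $0<j<r$ is \emph{critical} if $h_j=\rho w_j$. When $\rho>1$, each critical index lies strictly inside a piece.

\paragraph{Nondegenerate penalties}
A non-submodular $\vw$ is \emph{nondegenerate} if every piece $[a,b]$ containing a critical index has $w_i<h_i$ for all $a<i<b$. If this fails, then three of the points $(i,w_i)$ are collinear. Each such collinearity is a nontrivial linear equation in $\vw$, so the degenerate vectors lie on finitely many hyperplanes. An example is $\vw=(1,1,\frac12)$ with $r=6$.

For $r\in\{4,5\}$ there are no degenerate vectors. The relevant piece is $[1,r-1]$ if $w_2<w_1$, and the relevant pieces are $[0,2]$ and $[r-2,r]$ if $w_2>2w_1$. In both cases all their interior indices are critical.

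\subsection{Embeddings, games, and Gaussian estimates}
A pseudometric $d$ has \emph{negative type} if $\sqrt d$ is Euclidean.

\begin{theorem}[\citealp{cnr}]\label{thm:embed}
Every $n$-point pseudometric $d$ of negative type has a map $\Phi$ into $\R^n$ with $d(u,v)/D\le\norm{\Phi(u)-\Phi(v)}\le d(u,v)$ for all $u,v$, where $1\le D=O(\sqrt{\log n})$.
\end{theorem}
Such a map can be computed by semidefinite programming~\citep{llr}.

A \emph{two-prover game} consists of a list of question pairs and, for each pair of questions, a table of accepted answer pairs. A strategy gives each prover a map from its own questions to answers. The \emph{value} is the largest acceptance probability of a strategy on a uniformly random pair from the list. The PCP theorem and parallel repetition give the following.

\begin{theorem}[\citealp{as,almss,raz}]\label{thm:game}
For $0<\beta\le1/2$, a \textup{3SAT} formula of size $N$ can be converted in time $N^{O(\log(1/\beta))}$ into a two-prover game with answers of $O(\log(1/\beta))$ bits. The value is $1$ if the formula is satisfiable and at most $\beta$ otherwise.
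\end{theorem}

All norms are Euclidean, or Frobenius for matrices. We use three standard facts about a standard Gaussian vector $\xi$ and a bounded measurable function $H$. Bessel's inequality gives $\norm{\E[H(\xi)\xi]}^2\le\E H(\xi)^2$. The function $x\mapsto\E H(x+\tau\xi)$ is smooth, with gradient $\tau^{-1}\E[H(x+\tau\xi)\xi]$. If $H$ is smooth, the Poincar\'e inequality gives $\operatorname{Var}H(\xi)\le\E\norm{\nabla H(\xi)}^2$.

\section{Approximating Cuts Below the Projection Ratio}
In this section we improve on the projection. Implicit constants depend only on $r$ and $\vw$.

\begin{theorem}\label{thm:alg}
Let $\vw$ be positive, non-submodular, and nondegenerate. There is a randomized polynomial-time algorithm that, with high probability, approximates $\wcbcut(r,\vw)$ within
\[
\rho-\Omega\!\left(\frac1{\sqrt{\log n\,\log\log n}}\right).
\]
\end{theorem}

\subsection{A semidefinite relaxation and its rounding}
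The relaxation has a number $x_u\in[0,1]$ for each node, a pseudometric $d\le1$ of negative type on $\mathcal V$, and a distribution $\mu_e$ on the subsets of each hyperedge $e$:
\begin{alignat*}{2}
\text{minimize}\quad&\textstyle\sum_{e}c_e\,\E_{A\sim\mu_e}w_{|A|}\\
\text{subject to}\quad&x_s=1,\quad x_t=0,\\
&x_u=\Pr\nolimits_{A\sim\mu_e}[u\in A],&\qquad& u\in e\in\mathcal E,\\
&d(u,v)=\Pr\nolimits_{A\sim\mu_e}[A\text{ separates }u\text{ and }v],&& u,v\in e\in\mathcal E.
\end{alignat*}
This is a semidefinite program of polynomial size. Every $s$-$t$ cut gives a feasible point of the same cost, so its value $\mathit{SDP}$ is at most the optimum. As usual, we ignore the exponentially small errors made in solving semidefinite programs and sampling Gaussians.

To round, take $\Phi$ from Theorem~\ref{thm:embed}, draw a standard Gaussian vector $\xi$, and set
\[
F_u=x_u+\delta\langle\xi,\Phi(u)\rangle,\qquad \delta=\bigl(8\ln(C_0D)\bigr)^{-1/2}.
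\]
Here $C_0$ is a large constant, in particular large enough that $\delta\le1/(2r^2)$. Among the sets $\{u:F_u>\theta\}$ with $F_t\le\theta<F_s$, if there are any, keep the cheapest.

\subsection{The gain on a single hyperedge}
Let $F_{(1)}\ge\dots\ge F_{(r)}$ be the values of $F$ on a hyperedge $e$. For a sequence $y_0,\dots,y_r$ with $y_0=y_r=0$, define
\[
\Lambda^e_y(F)=\sum_{i=1}^{r-1}y_i\,(F_{(i)}-F_{(i+1)})=\int_{\R}y_{|\{u\in e\,:\,F_u>\theta\}|}\,d\theta .
\]
Without the perturbation, a hyperedge can lose the full factor $\rho$ because ties in $x$ make the sweep skip its cheap splits. The perturbation breaks these ties, and we show that the harm it does at the corners of $h$ is paid for.

\begin{lemma}\label{lem:local}
There is $\eta=\Theta(\delta/D)$ such that every hyperedge satisfies
$\E\,\Lambda^e_w(F)\le(\rho-2\eta)\,\E_{A\sim\mu_e}w_{|A|}$.
\end{lemma}
\begin{proof}
We drop $e$ from the notation and let $A\sim\mu$. Put $p=\Pr[A\notin\{\emptyset,e\}]$. Then $\E w_{|A|}\le\wmax p$, and $d(u,v)\le p$ for $u,v\in e$. Order $e$ by nonincreasing $x$, and let $C_i$ consist of the first $i$ nodes. For $0\le i\le r$ define
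\[
\sigma_i=\E\bigl[\min(i,|A|)-|A\cap C_i|\bigr],\qquad
I_i=\sum_{u\in C_i,\ v\in e\setminus C_i}(F_v-F_u)^+ .
\]
Both vanish for $i\in\{0,r\}$. Say that $A$ \emph{crosses} $C_i$ if neither set contains the other. The probability of this is at most $\sigma_i$.

We first bound $\E I_i$. Let $u\in C_i$ and $v\in e\setminus C_i$, and put $y=x_u-x_v\ge0$. Then
\[
d(u,v)=y+2\Pr[v\in A,\ u\notin A]\le y+2\sigma_i .
\]
The variable $F_v-F_u$ is Gaussian with mean $-y$ and standard deviation at most $\delta d(u,v)$. If $d(u,v)=0$, it is zero. Otherwise
\[
\E(F_v-F_u)^+\le\delta\,d(u,v)\exp\Bigl(-\frac{y^2}{2\delta^2d(u,v)^2}\Bigr).
\]
If $y\ge d(u,v)/2$, this is at most $\delta p/(C_0D)$ by the choice of $\delta$. If not, then $d(u,v)\le4\sigma_i$ and it is at most $4\delta\sigma_i$. There are at most $r^2/4$ pairs, so
\begin{equation}\label{eq:inv}
\E I_i\le\sigma_i/2+\epsilon p,\qquad\text{where }\epsilon=\frac{r^2\delta}{C_0D}.
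\end{equation}

Let $T_i(F)=F_{(1)}+\dots+F_{(i)}$. Summation by parts gives
\[
\Lambda_h(F)=\sum_{i=1}^{r-1}\kappa_iT_i(F)-h_{r-1}T_r(F).
\]
Applying this to the indicator vector of $A$, and writing $x(C)=\sum_{u\in C}x_u$, we get
\[
\E h_{|A|}=\sum_{i=1}^{r-1}\kappa_i\bigl(x(C_i)+\sigma_i\bigr)-h_{r-1}x(e).
\]
Any $i$-subset of $e$ arises from $C_i$ by disjoint swaps, so $T_i(F)\le\sum_{u\in C_i}F_u+I_i$. Since $\E F=x$, inequality~\eqref{eq:inv} yields $\E\Lambda_h(F)\le\E h_{|A|}-\frac12\sum_i\kappa_i\sigma_i+O(\epsilon p)$. Hence
\begin{equation}\label{eq:gain}
\rho\,\E w_{|A|}-\E\Lambda_w(F)\ \ge\ \E\bigl[\rho w_{|A|}-h_{|A|}\bigr]+\frac12\sum_{i=1}^{r-1}\kappa_i\sigma_i+\E\Lambda_{h-w}(F)-O(\epsilon p).
\end{equation}
The first three terms on the right are nonnegative. Choose $A_0\notin\{\emptyset,e\}$ with $p_0=\mu(A_0)\ge p/2^r$. If $|A_0|$ is not critical, the first term is $\Omega(p)$. Otherwise let $[a,b]$ be the piece containing $|A_0|$. If $A_0$ crosses $C_a$ or $C_b$, the corner in question is not $0$ or $r$, and the second term is $\Omega(p)$.

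In the remaining case $C_a\subsetneq A_0\subsetneq C_b$. Pick $u\in A_0\setminus C_a$ and $v\in C_b\setminus A_0$. Then $d(u,v)\ge p_0$, so $\E|F_u-F_v|\ge\delta p_0/(2D)$. The $a+1$ nodes of $C_a\cup\{u\}$ all have values at least $F_u-I_a$. The $r-b+1$ nodes of $(e\setminus C_b)\cup\{v\}$ all have values at most $F_v+I_b$. Both statements remain true with $u$ and $v$ exchanged, so
\[
F_{(a+1)}-F_{(b)}\ge|F_u-F_v|-I_a-I_b .
\]
Let $\gamma$ be the smallest positive number among the $\kappa_i$ and the $h_i-w_i$. Nondegeneracy gives $\Lambda_{h-w}(F)\ge\gamma(F_{(a+1)}-F_{(b)})$. By~\eqref{eq:inv},
\[
\E\Lambda_{h-w}(F)\ge\gamma\Bigl(\frac{\delta p_0}{2D}-\frac{\sigma_a+\sigma_b}{2}-2\epsilon p\Bigr).
\]
The second term of~\eqref{eq:gain} is at least $\gamma(\sigma_a+\sigma_b)/2$, which cancels the middle term here.

In every case the right side of~\eqref{eq:gain} is at least $\Omega(\delta p/D)-O(\epsilon p)$, with constants independent of $C_0$. For large $C_0$ this is $\Omega(\delta p/D)$. The lemma follows from $p\ge\E w_{|A|}/\wmax$.
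\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\Lambda=\sum_ec_e\Lambda^e_w(F)\ge0$ and $\Delta=F_s-F_t$. If $\Delta>0$, the sweep finds an $s$-$t$ cut of cost at most $\Lambda/\Delta$. The Gaussian variable $\Delta$ has $\E\Delta=1$ and $\E\Delta^2\le2$. Lemma~\ref{lem:local} gives $\E\Lambda\le(\rho-2\eta)\mathit{SDP}$. If $\mathit{SDP}=0$, we therefore find a cut of cost zero with probability at least $1/2$.

Otherwise let $Z=(\rho-\eta)\Delta-\Lambda/\mathit{SDP}$. Then $\E Z\ge\eta$ and $Z\le\rho|\Delta|$, so Cauchy--Schwarz gives $\Pr[Z>0]\ge\eta^2/(2\rho^2)$. When $Z>0$, we have $\Delta>0$ and $\Lambda/\Delta<(\rho-\eta)\mathit{SDP}$. Repeating the rounding $O(\eta^{-2}\log n)$ times succeeds with high probability. Finally, $\eta=\Theta\bigl(1/(D\sqrt{\log 2D})\bigr)$ and $D=O(\sqrt{\log n})$.
\end{proof}

\section{Hardness of Approximation Near the Projection Ratio}
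We next show that the margin in Theorem~\ref{thm:alg} has the right form, up to the power of $\log n$. Nondegeneracy plays no role here.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ such that the following hold for every $r\ge4$ and every positive non-submodular $\vw$.
\begin{enumerate}
\item[(a)] If a polynomial-time algorithm approximates $\cbcut(r,\vw)$ within $\rho-(\log n)^{-c}$ for all large $n$, then $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}N})$. For randomized algorithms the same holds with $\mathrm{BPTIME}$.
\item[(b)] For every fixed $0<\epsilon\le\rho-1$, approximating $\cbcut(r,\vw)$ within $\rho-\epsilon$ is NP-hard.
\end{enumerate}
\end{theorem}

The proof goes through an auxiliary gap problem. For a weighted graph $G$ on a set $Y$ and a function $f\colon Y\to\{0,1\}$, let $\cut_G(f)$ be the total weight of the edges whose endpoints get different values.

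\begin{lemma}\label{lem:core}
There is an absolute constant $C$ with the following property. Fix integers $0<k<m$, and let $K$ be an integer that is large enough in terms of $m$. From a \textup{3SAT} formula $\phi$ of size $N\ge2$ we can construct, in time $N^{K^C}$, a set $Y$, a distribution $\mathcal D$ on $Y^m$, and a graph $G$ on $Y$ of total weight at most $2^{K^C}$, such that:
\begin{enumerate}
\item[(i)] If $\phi$ is satisfiable, some $z\colon Y\to\{0,1\}$ has $\cut_G(z)\le1/K$ and takes the value $1$ on exactly $k$ entries of every tuple in the support of $\mathcal D$.
\item[(ii)] If $\phi$ is unsatisfiable, every $f\colon Y\to\{0,1\}$ with $\cut_G(f)\le1$ is constant on a tuple drawn from $\mathcal D$ with probability at least $1-1/K$.
\end{enumerate}
\end{lemma}

We first derive the theorem from this lemma, and then prove the lemma in Sections~\ref{sec:construct}--\ref{sec:finish}.

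\subsection{From tuples to hypergraph cuts}
Choose a critical index $j$ and let $[a,b]$ be its piece. Put $m=b-a$, $k=j-a$, $\theta=k/m$, and $H(y)=(1-y)w_a+yw_b$. Then $H(\theta)=h_j=\rho w_j$. Take $Y,\mathcal D,G$ from Lemma~\ref{lem:core}, and let $\pi$ be the law of a uniformly random entry of a tuple drawn from $\mathcal D$.

For now we allow weights, ordinary edges, and repeated nodes within a hyperedge. The construction has $T=K^2$ rounds. It is organized by \emph{links}, which are ordered pairs of nodes that carry a mass but have no cost themselves. The only link of depth $0$ is $(s,t)$, with mass $1$. For every link $\ell=(u,v)$ of depth less than $T$ and mass $\omega$, do the following.
\begin{itemize}
\item Add a new copy $Y_\ell$ of $Y$, and on it a copy of $G$ scaled by $\omega\wmax/T$.
\item For each tuple $(y_1,\dots,y_m)$ in $Y_\ell$, add a hyperedge of weight $\omega\mathcal D(y_1,\dots,y_m)/T$. It consists of $a$ copies of $u$, the nodes $y_1,\dots,y_m$, and $r-b$ copies of $v$.
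\item For each $y\in Y_\ell$, create two child links of mass $\omega\pi(y)$: the link $(u,y)$ with \emph{tag} $0$ and the link $(y,v)$ with tag $1$.
\end{itemize}
Finally, consider each link of depth $T$. Let $\omega$ be its mass and $\bar\theta$ the average of the $T$ tags on its path from the root. Join its endpoints by an edge of weight $\omega\wmax|\bar\theta-\theta|$. These last edges stop a cut from always choosing the cheaper of $w_a$ and $w_b$.

\begin{lemma}\label{lem:gadget}
If $\phi$ is satisfiable, some $s$-$t$ cut costs at most $w_j+2\wmax/K$. Otherwise every $s$-$t$ cut costs at least $h_j-\wmax/K$.
\end{lemma}
\begin{proof}
Fix an $s$-$t$ cut $S$ and let $f_\ell$ be its indicator on $Y_\ell$. Call a link \emph{active} if it and all its ancestors have their first endpoint in $S$ and their second endpoint outside $S$. The root is active. If $\ell$ is active, then exactly one of the two children through $y\in Y_\ell$ is active, namely the one with tag $f_\ell(y)$.

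Start at the root and repeatedly move to the active child through a random $y\sim\pi$. This gives a path $\ell_0,\dots,\ell_T$ that visits each active link with probability equal to its mass. The edges and hyperedges added for active links therefore cost
\begin{equation}\label{eq:path}
\E\Bigl[\frac1T\sum_{i=0}^{T-1}\operatorname{cost}(f_{\ell_i})+\wmax|\bar\theta-\theta|\Bigr],
\end{equation}
where $\operatorname{cost}(f)=\E_{\mathcal D}\,w_{a+f(y_1)+\dots+f(y_m)}+\wmax\cut_G(f)$.

Suppose that $\phi$ is satisfiable. Define $S$ from the root down. Use $f_\ell=z$ on active links. Every other link has both endpoints on one side, and we put all of $Y_\ell$ on that side. Then \eqref{eq:path} is the whole cost, and $\operatorname{cost}(z)\le w_j+\wmax/K$. The tags are independent bits with mean $\theta$, so $\E|\bar\theta-\theta|\le1/\sqrt T=1/K$.

Suppose that $\phi$ is unsatisfiable. Then every $f$ satisfies $\operatorname{cost}(f)\ge H(\E_\pi f)-\wmax/K$. This is clear if $\cut_G(f)>1$. Otherwise it follows from Lemma~\ref{lem:core}(ii), because a tuple on which $f$ has the constant value $y$ costs $H(y)$. Given $\ell_i$, the next tag has mean $\E_\pi f_{\ell_i}$. As $H$ is affine, \eqref{eq:path} is at least
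\[
\E\bigl[H(\bar\theta)+\wmax|\bar\theta-\theta|\bigr]-\wmax/K\ \ge\ H(\theta)-\wmax/K,
\]
where we used $|w_b-w_a|\le\wmax$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We convert the instance to an unweighted one. Let $Z$ be its number of edges and hyperedges. Multiply all weights by $KZ$. Round hyperedge weights up to integers and edge weights up to multiples of $\wmin$. On the original scale, this adds at most $\wmax/K$ to any cut.

Split each hyperedge into copies of unit weight. Put each copy on $r$ new nodes, and join each new node to the node it replaces by an edge of weight $\lceil\wmax/\wmin\rceil\wmin$. Cutting such an edge costs at least as much as any split of the copy, so the optimum is unchanged. Now split each edge into copies of weight $\wmin$. As in \citet{adriaens}, replace each copy by a hyperedge containing its endpoints and $r-2$ new nodes. The best placement of these nodes costs $\wmin$ if the endpoints are separated, and $0$ otherwise.

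The result is an instance of $\cbcut(r,\vw)$. It has $n\ge K$ nodes and is built in time $N^{K^{C'}}$ for an absolute constant $C'$. By Lemma~\ref{lem:gadget}, the ratio between the two cases is at least
\[
\frac{h_j-\wmax/K}{w_j+3\wmax/K}=\rho-O(1/K).
\]
A large constant $K$ proves (b). For (a), take $K=\lceil\log N\rceil$, so that $\log n\le K^{C'+1}$. With $c=1/(2C'+2)$ we get $(\log n)^{-c}\ge K^{-1/2}$, which exceeds the $O(1/K)$ term for large $N$. The assumed algorithm then decides 3SAT in quasi-polynomial time.
\end{proof}

\subsection{Constructing the tuples and the graph}\label{sec:construct}
We turn to Lemma~\ref{lem:core}. From here on, $O(\cdot)$ hides constants that depend only on $m$, and $\poly(K)$ has an absolute exponent. We first work with exact Gaussians and discretize them at the end. Set
\[
\tau=K^{-3},\qquad \eta=K^{-26},\qquad M=K^{106},\qquad \beta=K^{-236},
\]
and apply Theorem~\ref{thm:game} to $\phi$ with this $\beta$.

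\paragraph{Seeds and labelings}
There are $M$ positions. A \emph{seed} $Q$ assigns an independent random question pair to every two positions $i<j$. The first question goes to $i$ and the second to $j$. The \emph{view} $q_j$ is the list of the $M-1$ questions given to $j$. The views together determine $Q$.

A \emph{labeling} $\lambda=(\lambda_1,\dots,\lambda_M)$ answers all these questions, where $\lambda_j\in\{0,1\}^B$ answers $q_j$ and $B=O(M\log K)$. We also read $\lambda$ as a string of $L=MB$ bits. It is \emph{valid} for $Q$ if all $\binom M2$ answer pairs are accepted.

\paragraph{Encoding}
Let $P$ be the least power of $4$ with $P\ge2B/\eta^2$. Read $\sigma\in\{0,1\}^B$ as the coefficients of a polynomial over $\mathbb F_P$ of degree less than $B$. Let $\chi(\sigma)\in\R^{P^2}$ be the indicator of its graph, divided by $\sqrt P$. These are unit vectors, and distinct ones have inner product between $0$ and $\eta^2/2$. A labeling is encoded by the unit column vector
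\[
\chi(\lambda)=M^{-1/2}\bigl(\chi(\lambda_1),\dots,\chi(\lambda_M)\bigr)\in\R^{MP^2}.
\]

\paragraph{Nodes and tuples}
A node is a pair $(Q,U)$, where $U$ is a set of labelings valid for $Q$. For $y\in\R^m$, let $\psi_i(y)$ be $1$ if $y_i$ is among the $k$ largest coordinates, with ties broken by index, and $0$ otherwise. A \emph{field} $X$ assigns an $m\times MP^2$ matrix $X(\lambda)$ to each labeling. We identify a matrix with a constant field. A field defines the nodes
\[
[Q,X]_i=\Bigl(Q,\ \bigl\{\lambda\text{ valid for }Q:\ \psi_i\bigl(X(\lambda)\chi(\lambda)\bigr)=1\bigr\}\Bigr),\qquad 1\le i\le m.
\]
We abbreviate $f([Q,X]_1)$ to $f[Q,X]$. Let $x=(x_1,\dots,x_M)$ be a standard Gaussian matrix independent of $Q$, with blocks of size $m\times P^2$. Define $\mathcal D$ as the law of $([Q,x]_1,\dots,[Q,x]_m)$.

\paragraph{Perturbations}
We perturb $(Q,x)$ in two ways. To obtain $(Q',x')$, pick a uniformly random position $i$ and redraw $(q_i,x_i)$ from its conditional law given $(q_j,x_j)_{j\ne i}$.

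The second perturbation follows the binary tree of prefixes of labelings. Put
\[
\alpha=\frac1{K^8LP\sqrt M},\qquad \tau_l=\tau\alpha^l\quad(0\le l\le L).
\]
For each binary string $p$ of length $|p|\le L$, let $\xi_p$ be an independent standard Gaussian $m\times MP^2$ matrix. Let $\mathbf 1_p(\lambda)$ indicate that $\lambda$ begins with $p$. Define fields by
\[
X_\emptyset=x+\tau\xi_\emptyset,\qquad
X_{p0}=X_{p1}=X_p+\tau_{|p|+1}\bigl(\xi_{p0}\mathbf 1_{p0}+\xi_{p1}\mathbf 1_{p1}\bigr).
\]
For a full labeling $\lambda$, also put $X^-_\lambda=X_\lambda-\tau_L\xi_\lambda\mathbf 1_\lambda$. Although there are $2^L$ labelings, each of these fields involves only $O(L)$ random matrices.

\paragraph{Edges}
Each of the following is the cut function of a weighted graph on the nodes:
\begin{align*}
A_1(f)&=\E\,\bigl|f[Q,x]-f[Q,X_\emptyset]\bigr|,\\
A_2(f)&=\E\,\bigl|f[Q,x+\tau\xi_\emptyset]-f[Q',x'+\tau\xi_\emptyset]\bigr|,\\
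A_3(f)&=\sum_{|p|<L}\tau_{|p|}^{-1}\,\E\Bigl[\norm{\xi_p}\cdot\bigl|f[Q,X_p]-f[Q,X_{p0}]\bigr|\Bigr],\\
A_4(f)&=\sum_{\lambda\in\{0,1\}^L}\tau_L^{-1}\,\E\Bigl[\norm{\xi_\lambda\chi(\lambda)}\cdot\bigl|f[Q,X_\lambda]-f[Q,X^-_\lambda]\bigr|\Bigr].
\end{align*}
We discard loops and define $G$ by
\begin{equation}\label{eq:G}
\cut_G=\frac{K^3A_1+K^{53}A_2+K^8A_3+A_4}{32m^2K}.
\end{equation}

\begin{lemma}\label{lem:complete}
If $\phi$ is satisfiable, there is $z$ with $\cut_G(z)\le1/(2K)$ and $\sum_iz([Q,X]_i)=k$ for every seed $Q$ and field $X$.
\end{lemma}
\begin{proof}
A perfect strategy gives a valid labeling $\lambda^*=\lambda^*(Q)$ whose $j$th block depends only on $q_j$. Let $z(Q,U)$ indicate that $\lambda^*\in U$. Then $z([Q,X]_i)=\psi_i(X(\lambda^*)\chi(\lambda^*))$, and these values sum to $k$.

Suppose that $y\in\R^m$ has independent Gaussian coordinates, with any means and with variances at least $1/2$. For fixed $v\in\R^m$,
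\begin{equation}\label{eq:anti}
\Pr[\psi_1(y)\ne\psi_1(y+v)]\le m\norm v .
\end{equation}
Indeed, some difference $y_1-y_i$ must change sign. It must then lie in a given interval of length at most $\sqrt2\norm v$, and its density is at most $1/\sqrt{2\pi}$.

Condition on $Q$ and all $\xi_p$, and apply \eqref{eq:anti} using the randomness of $x\chi(\lambda^*)$. This gives $A_1(z)\le m^{3/2}\tau$. In $A_3$, only the $L$ proper prefixes of $\lambda^*$ contribute. Since $\E\norm{\xi_p}\le P\sqrt{mM}$, we get
\[
A_3(z)\le L\cdot P\sqrt{mM}\cdot m^{3/2}\alpha=m^2K^{-8}.
\]
In $A_4$, only $\lambda^*$ contributes, so $A_4(z)\le m\,\E\norm{\xi_{\lambda^*}\chi(\lambda^*)}^2=m^2$.

For $A_2$, condition on $i,Q,Q',x_i,x_i'$ and $\xi_\emptyset$. The labelings $\lambda^*(Q)$ and $\lambda^*(Q')$ agree outside block $i$. The blocks $x_j$ with $j\ne i$ therefore add the same Gaussian vector, with variances $1-1/M$, to both arguments of $\psi_1$. The difference $v$ of the arguments comes from block $i$ alone, and $\E\norm v\le4\sqrt{m/M}$. So $A_2(z)\le4m^{3/2}K^{-53}$.

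Each of the four terms in the numerator of~\eqref{eq:G} is thus at most $4m^2$.
\end{proof}

\subsection{Analyzing cheap cuts via their gradients}
Fix any $\{0,1\}$-valued function $f$ on the nodes, and write $A_i=A_i(f)$. Its smoothed version and the gradient of that version in $x$ are
\[
F(Q,x)=\E\bigl[f[Q,X_\emptyset]\mid Q,x\bigr],\qquad
g(Q,x)=\tau^{-1}\E\bigl[f[Q,X_\emptyset]\,\xi_\emptyset\mid Q,x\bigr].
\]
By Bessel's inequality,
\begin{equation}\label{eq:bessel}
\norm g\le\tau^{-1},\qquad \E\norm{g(Q,x)-g(Q',x')}^2\le\tau^{-2}A_2 .
\end{equation}
We show that, for a cheap cut, $g$ is close to a combination of encodings of valid labelings. We then show that, if $\phi$ is unsatisfiable, $g$ is almost orthogonal to all such encodings. Together these facts force $g$ to be small.

\begin{lemma}\label{lem:tree}
There are vectors $\nu_\lambda\in\R^m$ and a matrix $R$, depending on $(Q,x)$, such that
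\[
g=\sum_{\lambda\text{ valid for }Q}\nu_\lambda\,\chi(\lambda)^{\mathsf T}+R,\qquad
\E\sum_\lambda\norm{\nu_\lambda}\le A_4,\qquad \E\norm R\le A_3 .
\]
\end{lemma}
\begin{proof}
Fix $(Q,x)$ and take expectations over the matrices $\xi_p$. Put $\gamma_p=\tau_{|p|}^{-1}\E[f[Q,X_p]\,\xi_p]$, so that $\gamma_\emptyset=g$.

Let $l=|p|<L$. The field $X_{p0}=X_{p1}$ depends on $\xi_p,\xi_{p0},\xi_{p1}$ only through $\tau_l\xi_p+\tau_{l+1}\xi_{p0}$ and $\tau_l\xi_p+\tau_{l+1}\xi_{p1}$. The centered Gaussian matrix
\[
\xi_p/\tau_l-(\xi_{p0}+\xi_{p1})/\tau_{l+1}
\]
is uncorrelated with both of these and with all the other $\xi$'s. It is therefore independent of $X_{p0}$. It follows that $\tau_l^{-1}\E[f[Q,X_{p0}]\,\xi_p]=\gamma_{p0}+\gamma_{p1}$, and hence
\[
\gamma_p-\gamma_{p0}-\gamma_{p1}=\tau_l^{-1}\E\bigl[(f[Q,X_p]-f[Q,X_{p0}])\,\xi_p\bigr].
\]
Let $R$ be the sum of these differences over all $|p|<L$. The sum telescopes to $g-\sum_\lambda\gamma_\lambda$.

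Now consider a full labeling $\lambda$. The node $[Q,X_\lambda]_1$ depends on $\xi_\lambda$ only through $\zeta=\xi_\lambda\chi(\lambda)$. The centered matrix $\xi_\lambda-\zeta\chi(\lambda)^{\mathsf T}$ is independent of $\zeta$, and $X_\lambda^-$ is independent of $\xi_\lambda$. So $\gamma_\lambda=\nu_\lambda\chi(\lambda)^{\mathsf T}$, where
\[
\nu_\lambda=\tau_L^{-1}\E\bigl[(f[Q,X_\lambda]-f[Q,X_\lambda^-])\,\zeta\bigr].
\]
If $\lambda$ is not valid for $Q$, the two nodes in this formula coincide and $\nu_\lambda=0$. Both bounds now follow from the triangle inequality, after averaging over $(Q,x)$.
\end{proof}

\begin{lemma}\label{lem:decode}
Let $W(Q,x)$ be the maximum of $\norm{g\chi(\lambda)}$ over labelings valid for $Q$, or $0$ if there are none. If $\phi$ is unsatisfiable, then
\[
\tau^2\,\E W^2\le\frac1M+2\sqrt{A_2}+\eta+\frac{4M\beta}{\eta^4}.
\]
\end{lemma}
\begin{proof}
Write $g=M^{-1/2}(g_1,\dots,g_M)$ in blocks. By~\eqref{eq:bessel}, $\sum_j\norm{g_j}^2\le M\tau^{-2}$. Let $\lambda=\lambda(Q,x)$ attain the maximum. If no labeling is valid, read every term involving $\lambda$ as zero. Since $g\chi(\lambda)=M^{-1}\sum_jg_j\chi(\lambda_j)$,
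\begin{equation}\label{eq:pairs}
W^2\le\frac{1}{M\tau^2}+\frac1{M^2}\sum_{i\ne j}\norm{g_i\chi(\lambda_i)}\,\norm{g_j\chi(\lambda_j)}.
\end{equation}

For $i\ne j$, let $g_j^{-i}$ be the conditional expectation of $g_j$ given $(q_l,x_l)_{l\ne i}$. Write $\operatorname{Av}$ for $M^{-2}\sum_{i\ne j}\E$. Jensen's inequality and~\eqref{eq:bessel} give
\[
\operatorname{Av}\norm{g_j^{-i}}^2\le\operatorname{Av}\norm{g_j}^2\le\tau^{-2},\qquad
\operatorname{Av}\norm{g_j-g_j^{-i}}^2\le\tau^{-2}A_2 .
\]
Put $\Pi_{ij}=\norm{g_i^{-j}\chi(\lambda_i)}\,\norm{g_j^{-i}\chi(\lambda_j)}$. The summand in~\eqref{eq:pairs} is at most
\[
\Pi_{ij}+\norm{g_i-g_i^{-j}}\,\norm{g_j}+\norm{g_i^{-j}}\,\norm{g_j-g_j^{-i}}.
\]
By Cauchy--Schwarz, $\tau^2\E W^2\le1/M+2\sqrt{A_2}+\tau^2\operatorname{Av}\Pi_{ij}$.

To bound the last term, give each $m\times P^2$ matrix $Z$ the lexicographically ordered list
\[
\mathcal L(Z)=\{\sigma\in\{0,1\}^B:\norm{Z\chi(\sigma)}>\eta\norm Z\}.
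\]
Suppose that it has $\ell\ge1$ entries. The Gram matrix of their encodings has largest eigenvalue at most $1+\ell\eta^2/2$. Thus
\[
\ell\eta^2\norm Z^2<\sum_{\sigma\in\mathcal L(Z)}\norm{Z\chi(\sigma)}^2\le(1+\ell\eta^2/2)\norm Z^2,
\]
and so $\ell<2/\eta^2$.

Let $E_{ij}$ be the event that $\lambda$ exists, $\lambda_i\in\mathcal L(g_i^{-j})$, and $\lambda_j\in\mathcal L(g_j^{-i})$. Outside this event, $\Pi_{ij}\le\eta\norm{g_i^{-j}}\norm{g_j^{-i}}$, which contributes at most $\eta\tau^{-2}$ to $\operatorname{Av}\Pi_{ij}$. On the event, $\Pi_{ij}\le M\tau^{-2}$. It remains to show that $\Pr[E_{ij}]\le4\beta/\eta^4$.

Fix $x$ and every question pair except the one shared by $i$ and $j$. The matrix $g_j^{-i}$ is a function of $x$ and of the views other than $q_i$. It therefore depends on the remaining pair only through the question given to $j$. Likewise, $g_i^{-j}$ depends only on the question given to $i$. Any two ranks in $\{1,\dots,2/\eta^2\}$ thus define a strategy for the game. Each prover takes the list entry of its rank, if there is one, and returns the answer that this entry gives to the shared question. There are $4/\eta^4$ such strategies, and each succeeds with probability at most $\beta$. On $E_{ij}$ one of them succeeds, because $\lambda$ is valid.
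\end{proof}

\subsection{Completing the reduction}\label{sec:finish}
\begin{proof}[Proof of Lemma~\ref{lem:core}]
We prove soundness for the Gaussian construction and then make the construction explicit.

\textbf{Soundness.}
Let $\phi$ be unsatisfiable and suppose that $\cut_G(f)\le2$. By~\eqref{eq:G},
\[
A_1=O(K^{-2}),\qquad A_2=O(K^{-52}),\qquad A_3=O(K^{-7}),\qquad A_4=O(K).
\]
Every term on the right side of Lemma~\ref{lem:decode} is $O(K^{-26})$. Hence $\E W^2=O(K^{-20})$ and $\Pr[W>K^{-5}]=O(K^{-10})$. Taking the inner product of the identity in Lemma~\ref{lem:tree} with $g$ gives $\norm g^2\le W\sum_\lambda\norm{\nu_\lambda}+\norm R/\tau$. We use this when $W\le K^{-5}$, and $\norm g^2\le\tau^{-2}$ otherwise. This yields
\[
\E\norm g^2\le K^{-5}A_4+K^3A_3+K^6\Pr[W>K^{-5}]=O(K^{-4}).
\]
Let $\bar F(Q)=\E_xF(Q,x)$. The Poincar\'e inequality, applied for each $Q$, now gives
\[
\E\bigl|f[Q,x]-\bar F(Q)\bigr|\le A_1+\sqrt{\E\norm g^2}=O(K^{-2}).
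\]
Given $Q$, all the nodes $[Q,x]_i$ have the same law, since the rows of $x$ are exchangeable and ties have probability zero. If $f$ is not constant on the tuple, then $\sum_i|f([Q,x]_i)-\bar F(Q)|\ge1$. This happens with probability $O(K^{-2})$, which is at most $1/(2K)$ for large $K$.

\textbf{Discretization.}
Together, $\mathcal D$ and $G$ are defined by $2^{\poly(K)}$ expectations. Each involves at most two seeds and $\poly(K)$ independent standard Gaussian numbers. As a function of these numbers, its weight factor has Lipschitz constant and second moment at most $2^{\poly(K)}$.

Let $J$ be a precision parameter. By truncating and rounding, replace each Gaussian by a variable that has $2^{O(J)}$ rational values with rational probabilities, and that can be coupled to it with root mean square error at most $2^{-J}$. Also round the weight factors to multiples of $2^{-J}$.

A node is determined by its seed and by the signs of at most $m^22^L$ differences of coordinates of the vectors $X(\lambda)\chi(\lambda)$. Given the seeds, each difference is Gaussian with variance at least $2$, and the replacement moves it by at most $\poly(K)2^{-J}$ in root mean square. Its sign can change only if its absolute value is at most $2^{-J/2}$ or it moves by at least that much. So a node changes with probability at most $2^{\poly(K)-J/2}$.

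By Cauchy--Schwarz, for all $f$ at once, the replacement changes $\cut_G(f)$ by at most $2^{\poly(K)-J/4}$. The same bound holds for the probability that $f$ is constant on a tuple. Some $J=\poly(K)$ makes both errors at most $1/(2K)$.

We now enumerate all outcomes and let $Y$ be the set of nodes that occur. The arithmetic is rational, since $M$ and $P$ are squares. There are $N^{O(M^2\log K)}$ seeds, so this takes time $N^{\poly(K)}$. The total weight of $G$ is at most $2^{\poly(K)}$. Lemma~\ref{lem:complete} gives (i). For (ii), extend $f$ by zero to the nodes outside $Y$. Its cut value in the Gaussian construction is at most $2$, so by the soundness argument it is nonconstant on a discretized tuple with probability at most $1/(2K)+1/(2K)$.
\end{proof}

\section{Conclusion}
For positive nondegenerate penalties, projecting to the submodular region is not the best efficient algorithm. Unless NP has randomized quasi-polynomial-time algorithms, the largest possible improvement on $\rho$ lies between $(\log n)^{-1/2-o(1)}$ and $(\log n)^{-c}$. Our reduction gives a very small $c$, and finding the true exponent remains open. The hardness result also covers degenerate penalties, but the analysis of the algorithm does not, because the ties it breaks may only expose splits with $w_i=h_i$. We do not know whether an inverse-polylogarithmic improvement is always possible in that case.

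\end{document}
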